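# Facet separation for network flow representable disjunctions with a data-independent bound on the number of cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dobrovoczki and Kis showed how to find in polynomial time a violated facet of the embedding formulation of a network flow representable disjunction of $m$ polytopes in $\mathbb R^n$. A cutting-plane loop built on their algorithm may need $2^{n-1}$ cuts, already for $m=2$. We give a deterministic algorithm that also returns one violated facet per call, and that brings the loop to the exact convex-hull bound within $(n+m)^{O(\log(n+m))}$ calls, provided the cuts are kept. A call takes time polynomial in the size of the disjunction and of the points received so far. The algorithm never sees the rest of the model, which may have any convex objective and convex side constraints. The bound does not depend on the capacities, on the size or data of the rest of the model, or on a tolerance. For arbitrary rational polytopes given by inequalities, the number of calls is quasi-polynomial in the size of their constraint matrices. In the network case, a randomized variant with subexponential time per call needs only polynomially many calls in expectation.

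**Keywords** Disjunctive programming · Embedding formulations · Cutting-plane method · Radon points

## 1 Introduction

Many mixed-integer models require a vector to lie in one of several polytopes:

$$x\in\bigcup_{i=1}^m P_i,\qquad P_i=\{x\in\mathbb R^n\mid A^ix\le b^i\}.\tag{1}$$

We assume throughout that each $P_i$ is nonempty and bounded, that $b^i$ is rational, and that $A^i$ is an integer matrix with entries of absolute value at most $a$, where $a\ge1$. The strongest formulation of (1) in $x$ and the indicator variables $\lambda$ is the Cayley embedding (Vielma, 2018)

$$P^{\rm emb}=\operatorname{conv}\Big(\bigcup_{i=1}^m P_i\times\{\epsilon_i\}\Big)\subset\mathbb R^d,\qquad d=n+m,$$

where $\epsilon_i$ is the $i$th unit vector. By Balas (1985), a point $z=(x,\lambda)$ with $\sum_i\lambda_i=1$ belongs to $P^{\rm emb}$ exactly when the system

$$x=\sum_{i=1}^m y^i,\qquad A^iy^i\le b^i\lambda_i,\quad \lambda_i\ge0\quad(i\in[\![m]\!])\tag{2}$$

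has a solution $y$. Let $N$ be the number of inequalities in (2), each equation being counted twice. Note that $N\ge d$.

One can avoid the copies $y^i$ by generating facets of $P^{\rm emb}$ as cuts. Kis and Horváth (2022) described these facets for network flow representable disjunctions, and Dobrovoczki and Kis supplied the separation algorithm.

**Theorem 1** (Dobrovoczki and Kis (2024), Sect. 6) *Let $P^{\rm emb}$ be network flow representable, and let $z$ be a nonnegative rational point of its affine hull. In polynomial time one can either confirm $z\in P^{\rm emb}$, or find a facet inducing inequality violated by $z$.*

This bounds the work needed for one cut, but not the number of cuts needed to match the strength of (2). We will see that their algorithm may need exponentially many. Our aim is to choose the facets so that far fewer suffice, whatever model the disjunction is part of.

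**Definition 1** (Separator, settled run) A *facet separator* is called with points $z^1,z^2,\ldots$ of the affine hull of $P^{\rm emb}$, and may store information between calls. In call $t$ it either confirms $z^t\in P^{\rm emb}$, or returns one facet inducing inequality violated by $z^t$. The points form a *run* if each of them satisfies the inequalities returned in all earlier calls. The run is *settled* after $t$ calls if $\operatorname{conv}\{z^1,\ldots,z^t\}$ meets $P^{\rm emb}$.

The optimal solutions in a cutting-plane loop that keeps its cuts form a run. If the model is convex, then the loop has reached the exact convex-hull bound once this run is settled (Proposition 1). Our main result is the following.

**Theorem 2** *There is a deterministic facet separator for $P^{\rm emb}$ under which every run is settled after at most*

$$d^{\,O(\log N+\log\log 4a)}$$

*calls. If $P^{\rm emb}$ is network flow representable, the bound is $(n+m)^{O(\log(n+m))}$. For rational points, call $t$ takes time polynomial in the encoding length of (1) and of $z^1,\ldots,z^t$.*

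The constants in the exponents are absolute. In particular, the number of calls is bounded independently of the $b^i$ and of the encoding lengths of the points. We also prove two variants. The first makes the time per call independent of $t$, and the second makes the number of calls polynomial.

**Theorem 3**

1. *Suppose that a call may return one further facet inducing inequality, not necessarily violated. Then the bounds of Theorem 2 on the number of calls can be attained with time per call polynomial in the encoding length of (1) and of the longest point received so far.*
2. *Fix $0<\gamma\le1$, and let $P^{\rm emb}$ be network flow representable. There is a randomized facet separator under which every run is settled after an expected number of $d^{\,O(1/\gamma)}$ calls. Call $t$ takes time $2^{O(d^\gamma)}$ times a polynomial in the encoding length of (1) and of $z^1,\ldots,z^t$.*

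The new content of these theorems is the bound on the number of calls. A single violated facet can be found for any rational disjunction by the methods of Grötschel et al. (1988). See also Conforti and Wolsey (2019) for an approach with one linear program, and Qu and Lee (2026) for disjunctions of cross polytopes. Ben-Ameur and Neto (2006) proposed using several points to choose a cut. Chandrasekaran et al. (2016) obtained a polynomial cutting-plane loop for perfect matchings, using the dual solutions and the structure of that problem.

Several general approaches to convergence are known.

- Oracle methods choose their own query points, and their bounds involve an accuracy or a condition number (Dadush et al., 2020, 2026). Localizing an unknown separating inequality, as in the halfspace learning of Maass and Turán (1994), likewise gives bounds that grow with the precision.
- The reweighting of Clarkson (1995), which is closely related to the protocol of Kane et al. (2017) for convex set disjointness, is independent of the data. However, it keeps a weight for each of the exponentially many facets.
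- If the whole model is an explicit linear program, one can append (2) and solve it directly, now even in strongly polynomial time by a result of OpenAI (see Li et al., 2026). A separator in the sense of Definition 1 has no access to the model.

Our algorithm combines the submitted points through iterated Radon points, a device introduced by Clarkson et al. (1996) for approximating centerpoints. See da Fonseca and Dutta (2026) for recent developments. In those works the combined points come from random samples. Here an adversary chooses them, and we use the cuts to force each point to make progress on the inequalities violated by its predecessors.

Section 2 collects the tools. Section 3 gives the exponential example for the algorithm of Theorem 1. In Sect. 4 we describe $P^{\rm emb}$ by Farkas multipliers with bounded entries. Section 5 contains the separation algorithms and the proofs of Theorems 2 and 3, and Sect. 6 concludes.

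## 2 Background and preliminary results

We write $x(L)=\sum_{j\in L}x_j$. Call (1) *laminar* if each $P_i$ is defined by upper or lower bounds on the sums $x(L)$, where $L$ ranges over a laminar family $\mathcal L_i$ on $[\![n]\!]$. Network flow representable disjunctions, in both versions $P^{\rm emb}_\le$ and $P^{\rm emb}_=$, are laminar by Sect. 3 of Dobrovoczki and Kis (2024). A laminar family has fewer than $2n$ nonempty members, so for laminar disjunctions

$$a=1,\qquad N=O(d^2).\tag{3}$$

Our upper bounds use no other property of the network.

First we connect settled runs to optimization. Let $X\subseteq\operatorname{aff}(P^{\rm emb})\times\mathbb R^p$ be convex, and let $f$ be a convex function on $X$. The *convex-hull bound* is the optimal value of

$$\min\{f(z,\xi)\mid (z,\xi)\in X,\ z\in P^{\rm emb}\}.\tag{4}$$

In iteration $t$, the *cutting-plane loop* takes a minimizer $(z^t,\xi^t)$ of $f$ over $X$ and the inequalities returned so far, and submits $z^t$. We assume that these minimizers exist.

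**Proposition 1** *If the run is settled after $t$ calls, then $f(z^t,\xi^t)$ equals the convex-hull bound, and a convex combination of the first $t$ iterates solves (4). If, in addition, the minimizer in iteration $t$ is unique, then $z^t\in P^{\rm emb}$.*

Propositions 1–4 are standard or follow from standard facts. Their proofs are in Appendix A.

Let $k\ge2$ be an integer, and put

$$q=(k-1)(d+1)+1.$$

Theorem 2 needs only $k=2$ and $q=d+2$.

**Definition 2** (Deep point) A point $z\in\operatorname{conv}\{z_1,\ldots,z_q\}$ is *deep* if every linear function that is positive at $z$ is positive at $z_i$ for at least $k$ indices $i$.

A rational point $z$ has *magnitude* at most $\eta$ if some positive multiple of $(z,1)$ is an integer vector with entries of absolute value at most $\eta$.

**Proposition 2** *Any $q$ points of $\mathbb R^d$ have a deep point, which can be found by a linear program with $q^{O(k)}$ variables and constraints. If $k=2$ and the points have magnitude at most $\eta$, then a deep point of magnitude at most $(q\eta)^q$ can be found in polynomial time.*

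The next statement lets us work with arbitrary valid inequalities, and still return facets.

**Proposition 3** *Given a rational inequality valid for $P^{\rm emb}$, one can find in polynomial time at most $d+1$ facet inducing inequalities that imply it on $\operatorname{aff}(P^{\rm emb})$. Given a rational $z\in\operatorname{aff}(P^{\rm emb})$, one can in polynomial time confirm $z\in P^{\rm emb}$ or find a violated facet inducing inequality.*

We will measure progress by a logarithmic potential, in units of

$$\delta=\frac1{18N^2}.$$

**Proposition 4** *Let $S\subseteq[\![N]\!]$, let $\rho\ge1$ be an integer, and let $K\subseteq[1,\rho]^S$ be a nonempty polytope given by rational inequalities. In polynomial time one can find a rational point of $K$ at which $\sum_{e\in S}\ln w_e$ is within $\delta$ of its maximum over $K$.*

Finally, part 2 of Theorem 3 uses the following case of the $\varepsilon$-net theorem.

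**Theorem 4** (Haussler and Welzl (1987)) *Take any probability distribution on a finite set of linear inequalities in $\mathbb R^d$. A sample of $O(d^2\log d)$ independent draws has the following property with probability at least $1/2$: every point that satisfies the sample violates inequalities of total probability at most $1/(2d+2)$.*

## 3 Long runs of separation by minimum cuts

The separator of Theorem 1 computes a minimum cut of the network, and then transforms the induced inequality into a facet inducing one. If the inequality already induces a facet, it is returned unchanged. Kelley's method is known to be exponential in general (see Nesterov, 2004, Sect. 3.3). The following example shows that network structure does not prevent this.

**Proposition 5** *For every $n\ge2$ there is a network flow representable disjunction with $m=2$ for which the separator of Theorem 1 behaves as follows.*

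1. *It has an unsettled run of $2^{n-1}$ points, regardless of how it breaks ties between minimum cuts.*
2. *If it uses the minimum cut with the smallest sink side, then the loop needs $2^{n-1}$ cuts to reach the convex-hull bound on a linear program with $O(n)$ variables and constraints. Each separated point is the unique optimum of its relaxation.*

**Proof** Put $r=n-1$, $P_1=[0,2]^n$ and $P_2=\{x\ge0\mid x([\![n]\!])\le2r^2\}$. A nonempty set $A$ of terminals on the sink side induces the inequality

$$x(A)\le2|A|\lambda_1+2r^2\lambda_2.\tag{5}$$

Its face is the convex hull of a cube of dimension $n-|A|$ at $\lambda=\epsilon_1$ and a simplex of dimension $|A|-1$ at $\lambda=\epsilon_2$. These vary in disjoint sets of coordinates, so the face has dimension $n$. As $\dim P^{\rm emb}=n+1$, it is a facet.

Fix $\lambda=(\frac12,\frac12)$, and write $v=x-\mathbf 1$. Then (5) reads $v(A)\le r^2$, and for a point outside $P^{\rm emb}$ the minimum cuts correspond to the sets $A$ that maximize $v(A)$. For an integer $0\le p<2^r$, write $p=\sum_{j=1}^n2^{j-1}p_j$ in binary, so that $p_n=0$. Let $A_p=\{j\mid p_j=1\}\cup\{n\}$.

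For part 1, define $v^p$ as follows. For $j\le r$, let $v^p_j=r$ if $p_j=1$, and $v^p_j=-1$ otherwise. Choose $v^p_n$ so that $v^p([\![n]\!])=r^2+1$. Then $v^p_n\ge1$, so $A_p$ is the unique maximizer at $v^p$, and its inequality is violated.

On the hyperplane $v([\![n]\!])=r^2+1$, the inequality of $A_{p'}$ is equivalent to $\sum_{j\notin A_{p'}}v_j\ge1$. If $p'<p$, some $j\notin A_{p'}$ has $p_j=1$, so at $v^p$ this sum is at least $r-(r-1)=1$. Thus the points $v^p$, in increasing order of $p$, form a run. Their whole convex hull violates (5) for $A=[\![n]\!]$.

For part 2, minimize $\sum_{j=1}^n2^{j-1}\xi_j$ over $\xi\in[0,1]^n$, where

$$v_j=\xi_j\quad(j\le r),\qquad v_n=r^2+1-\xi([\![n]\!]).$$

The inequality of $A_{p'}$ becomes $\sum_{j:\,p'_j=0}\xi_j\ge1$. We claim that after adding the inequalities of $A_0,\ldots,A_{p-1}$, the unique optimum is $\xi=(p_1,\ldots,p_n)$.

This point is feasible and has value $p$. For each $j$ with $p_j=1$, consider the number that agrees with $p$ above digit $j$, has digit $j$ equal to 0, and has all lower digits equal to 1. It is smaller than $p$, so the relaxation contains

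$$\xi_j+\sum_{i>j:\ p_i=0}\xi_i\ge1.$$

These are the known inequalities for a lexicographic bound (Laurent and Sassano, 1992). Add them with the weights $2^{j-1}$. The right-hand side becomes $p$. The coefficient of $\xi_i$ equals $2^{i-1}$ if $p_i=1$, and is smaller than $2^{i-1}$ if $p_i=0$. Hence the objective is at least $p$. Equality forces $\xi_i=0$ whenever $p_i=0$, and then $\xi_j=1$ whenever $p_j=1$. This proves the claim.

At this optimum the smallest maximizer of $v(A)$ is $A_p$, so the loop passes through every $p<2^r$. The convex-hull bound is $2^r$: the set $A=[\![n]\!]$ requires $\xi_n\ge1$, and $\xi=(0,\ldots,0,1)$ is feasible. □

## 4 Characterization of $P^{\rm emb}$ by balanced multipliers

Write (2) as a system $By+Mz\le0$ with $N$ rows. The matrix $B$ is integral and does not involve the $b^i$. The elements of the cone

$$W=\{w\in\mathbb R^N_{\ge0}\mid w^\top B=0\}$$

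are called *multipliers*. Each gives a valid inequality $w^\top Mz\le0$, and we say that $z$ *violates* $w$ if $w^\top Mz>0$. A multiplier is *$\rho$-balanced* if all its nonzero entries lie in $[1,\rho]$. Put $\kappa=(ad)^N$.

**Proposition 6** *A point $z\in\operatorname{aff}(P^{\rm emb})$ belongs to $P^{\rm emb}$ if and only if it violates no $\kappa$-balanced multiplier.*

**Proof** By Farkas' lemma, $z\notin P^{\rm emb}$ if and only if $z$ violates some multiplier. In that case it violates a generator of an extreme ray of $W$. The rows of $B$ in the support of such a generator are minimally dependent. By Cramer's rule, the generator can be scaled so that its nonzero entries are absolute values of subdeterminants of $B$, the empty determinant being 1. Every row of $B$ has Euclidean norm at most $ad$. By Hadamard's inequality, these entries are integers between 1 and $\kappa$. □

### 4.1 Supports of violated multipliers

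Algorithm 1 encloses the supports of all violated balanced multipliers in one set. It uses the observation that an entry smaller than 1 must be 0, as Chubanov (2012) does for binary solutions. Each test in it is a linear program, and at most $N^2$ tests are made.

**Algorithm 1** Shrink a support

**Input:** $S\subseteq[\![N]\!]$, a point $z$, and $\rho\ge1$
**Output:** a subset of $S$, denoted by $S[z]_\rho$

```
while there is e ∈ S such that z violates no multiplier w with
      supp(w) ⊆ S, w_e ≥ 1 and all entries at most ρ do
    S ← S \ {e}
end while
return S
```

**Proposition 7**

1. *If $z$ violates a $\rho$-balanced multiplier $w$ with $\operatorname{supp}(w)\subseteq S$, then $\operatorname{supp}(w)\subseteq S[z]_\rho$.*
2. *If $S[z]_\rho\ne\emptyset$, then $z$ violates an $N\rho$-balanced multiplier whose support is exactly $S[z]_\rho$.*

**Proof** As long as the current set contains $\operatorname{supp}(w)$, the vector $w$ prevents the deletion of every element of its support. This gives part 1. At termination, each remaining $e$ has a violated multiplier supported in $S[z]_\rho$, with entry $e$ at least 1 and all entries at most $\rho$. The sum of these at most $N$ multipliers proves part 2. □

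### 4.2 Multipliers with a fixed support

For nonempty $S\subseteq[\![N]\!]$, let $C(S,\rho)$ be the polytope of $\rho$-balanced multipliers with support exactly $S$. A *region* is a polytope $K$ contained in some $C(S,\rho)$. We regard its points as vectors in $\mathbb R^S$, and define

$$\phi(w)=\sum_{e\in S}\ln w_e,\qquad \Phi(K)=\max_{w\in K}\phi(w),\qquad\Phi(\emptyset)=-\infty.$$

Every nonempty region $K\subseteq C(S,\rho)$ satisfies

$$0\le\Phi(K)\le N\ln\rho.\tag{6}$$

Let $K[z]$ be the closure of the set of those $w\in K$ that $z$ violates. It is either empty, or equal to $\{w\in K\mid w^\top Mz\ge0\}$. So $K[z]$ is again a region, and one linear program determines it.

We attach a few multipliers to each nonempty region $K$. By Proposition 4, choose $\bar w\in K$ with $\phi(\bar w)\ge\Phi(K)-\delta$. Let $\Delta=\operatorname{diag}(\bar w)$, and let $E\subseteq\mathbb R^S$ be the space of vectors $w$ that vanish outside $S$ and satisfy $w^\top B=0$. Let $\Pi$ be the matrix of the orthogonal projection of $\mathbb R^S$ onto $\Delta^{-1}E$, with columns $\Pi_e$. The *probes* of $K$ are the vectors

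$$\bar w\pm\Delta\Pi_e\qquad(e\in S).\tag{7}$$

They lie in $E$, and they are nonnegative because the entries of $\Pi$ lie in $[-1,1]$. Hence they are multipliers. Their convex hull is a polyhedral substitute for the ellipsoid of Dikin (1967).

**Proposition 8** *If $z$ violates no probe of a nonempty region $K$, then $\Phi(K[z])\le\Phi(K)-\delta$.*

**Proof** Let $z$ violate $w\in K$, and put $h=\Delta^{-1}(w-\bar w)$. Then $\Pi h=h$, so

$$w=\bar w+\sum_{e\in S}h_e\,\Delta\Pi_e.$$

If $\|h\|_1\le1$, then $w$ is a convex combination of probes, and cannot be violated. Therefore $|h_e|>1/N$ for some $e$. Since $h_e>-1$, this entry satisfies $h_e^2/(1+h_e)\ge1/(2N^2)$. It follows that

$$2\phi\Big(\frac{w+\bar w}2\Big)-\phi(w)-\phi(\bar w)=\sum_{e\in S}\ln\Big(1+\frac{h_e^2}{4(1+h_e)}\Big)\ge\ln\Big(1+\frac1{8N^2}\Big)\ge\frac1{9N^2}=2\delta.$$

The midpoint of $w$ and $\bar w$ lies in $K$, so

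$$\phi(w)\le2\Phi(K)-(\Phi(K)-\delta)-2\delta=\Phi(K)-\delta.$$

By continuity, the same bound holds on $K[z]$. □

## 5 Separation algorithms

The separator runs a recursive procedure that builds a point of $P^{\rm emb}$ from the submitted points. The procedure receives points through a single operation:

> Request$(Y)$, for a finite set $Y$ of multipliers, yields a convex combination of submitted points that violates no member of $Y$.

In Sects. 5.1 and 5.2 we assume that every request is answered. In Sect. 5.3 we enforce the answers by returning facets. The parameters are

$$I=\lceil\log_kN\rceil,\qquad\rho_j=\kappa N^{I-j}\quad(0\le j\le I),$$

and the least integer $J$ with

$$k^J\delta>N\lceil\log_2\rho_0\rceil.\tag{8}$$

### 5.1 Emptying a list of regions

Repeated use of Proposition 8 would empty any one region. We need more: one convex combination of the submitted points must serve all regions of a list. The amounts of violation in different regions can have unrelated orders of magnitude, so weights that suit one region may fail for another. Deep points avoid this difficulty, since their defining property refers only to signs.

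**Algorithm 2** Lower$(j,\mathcal K)$

**Input:** an integer $j\ge0$ and a finite list $\mathcal K$ of regions
**Output:** a convex combination of submitted points

```
if j = 0 then
    return Request(all probes of the nonempty regions in 𝒦)
end if
for i = 1, ..., q do
    𝒦' ← { K[z_h1]...[z_hs] : K ∈ 𝒦, 0 ≤ s < k, 1 ≤ h1 < ... < hs < i }
    z_i ← Lower(j − 1, 𝒦')
end for
return a deep point of z_1, ..., z_q
```

For $k=2$, the list $\mathcal K'$ consists of the regions $K$ and $K[z_h]$ with $K\in\mathcal K$ and $h<i$.

**Proposition 9** *The output $z$ of* Lower$(j,\mathcal K)$ *satisfies $\Phi(K[z])\le\Phi(K)-k^j\delta$ for every $K\in\mathcal K$.*

**Proof** We use induction on $j$. The case $j=0$ is Proposition 8. Let $j\ge1$, and suppose that $z$ violates $w\in K$. Since $z$ is deep, $w$ is violated by points $z_{h_1},\ldots,z_{h_k}$ with $h_1<\cdots<h_k$. Put $K_0=K$ and $K_s=K_{s-1}[z_{h_s}]$. All these regions contain $w$.

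The region $K_{s-1}$ was in the list from which $z_{h_s}$ was produced. By induction,

$$\Phi(K_s)\le\Phi(K_{s-1})-k^{j-1}\delta\qquad(s=1,\ldots,k).$$

Hence $\phi(w)\le\Phi(K_k)\le\Phi(K)-k^j\delta$. Passing to the closure completes the proof. □

By (6) and (8), we obtain the following.

**Corollary 1** *If every region in $\mathcal K$ has the form $C(S,\rho_0)$, then the output of* Lower$(J,\mathcal K)$ *violates no multiplier in any of these regions.*

### 5.2 Covering all supports

Applying Corollary 1 to every support would require $2^N-1$ regions. A second recursion lists only supports that Algorithm 1 extracts from points already constructed.

**Algorithm 3** Prune$(j,\mathcal S)$

**Input:** an integer $0\le j\le I$ and a finite list $\mathcal S$ of subsets of $[\![N]\!]$
**Output:** a convex combination of submitted points

```
if j = 0 then
    return Lower(J, { C(S, ρ_0) : S ∈ 𝒮, S ≠ ∅ })
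end if
for i = 1, ..., q do
    𝒮' ← { S[z_h1]...[z_hs] : S ∈ 𝒮, 0 ≤ s < k, 1 ≤ h1 < ... < hs < i },
         where each bracket is computed by Algorithm 1 with ρ = ρ_j
    z_i ← Prune(j − 1, 𝒮')
end for
return a deep point of z_1, ..., z_q
```

**Proposition 10** *Let $z$ be the output of* Prune$(j,\mathcal S)$, *and let $S\in\mathcal S$. If $z$ violates a $\rho_j$-balanced multiplier $w$ with $\operatorname{supp}(w)\subseteq S$, then $|\operatorname{supp}(w)|\le|S|-k^j$.*

**Proof** A violated multiplier is nonzero. For $j=0$, Corollary 1 therefore shows that $\operatorname{supp}(w)\ne S$, as required.

Let $j\ge1$. As before, $w$ is violated by points $z_{h_1},\ldots,z_{h_k}$ with $h_1<\cdots<h_k$. Put $S_0=S$ and $S_s=S_{s-1}[z_{h_s}]_{\rho_j}$. By part 1 of Proposition 7, every $S_s$ contains $\operatorname{supp}(w)$, and so is nonempty. By part 2, the point $z_{h_s}$ violates a multiplier that has support exactly $S_s$ and is $N\rho_j$-balanced.

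Now $N\rho_j=\rho_{j-1}$, and $S_{s-1}$ was in the list from which $z_{h_s}$ was produced. The induction hypothesis gives $|S_s|\le|S_{s-1}|-k^{j-1}$. Summing over $s$, we get $|\operatorname{supp}(w)|\le|S_k|\le|S|-k^j$. □

**Theorem 5** *Let $D=I+J$. The output of* Prune$(I,\{[\![N]\!]\})$ *belongs to $P^{\rm emb}$. The execution makes $q^D$ requests, each with at most $2Nq^{(k-1)D}$ multipliers.*

**Proof** The output is a convex combination of submitted points, so it lies in $\operatorname{aff}(P^{\rm emb})$. We have $\rho_I=\kappa$ and $k^I\ge N$. By Proposition 10, a violated $\kappa$-balanced multiplier would have empty support, which is impossible. Proposition 6 gives the first statement.

Identify each invocation of Prune$(0,\cdot)$ with the invocation of Lower$(J,\cdot)$ that it makes. The recursion tree is then a complete $q$-ary tree of height $D$, with one request at each leaf. The list at the root has one member. From a node to a child, the length of the list grows by a factor of at most $\sum_{s<k}\binom{q-1}s\le q^{k-1}$. Finally, each region has at most $2N$ probes. □

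### 5.3 Facet separation algorithm for $P^{\rm emb}$

Let $k=2$. In its first call, the separator starts Prune$(I,\{[\![N]\!]\})$. Whenever the execution reaches Request$(Y)$, it is suspended. The separator then applies Proposition 3 to the inequality of each $w\in Y$, and stores the resulting facet inducing inequalities in a set $F$. Once the execution has ended, we put $F=\emptyset$.

**Algorithm 4** One call of the facet separator

**Input:** $z^t\in\operatorname{aff}(P^{\rm emb})$
**Output:** confirmation that $z^t\in P^{\rm emb}$, or a violated facet inducing inequality

```
if z^t ∈ P^emb then return "z^t ∈ P^emb"
if z^t violates an inequality of F then return that inequality
if a request is pending then
    answer it with z^t
    resume the execution until its next request or its end, and recompute F
end if
return any facet inducing inequality violated by z^t
```

The membership test and the last line use Proposition 3.

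**Proof of Theorem 2** Each call gives a correct answer. A point of the affine hull that satisfies $F$ violates no member of $Y$, so the requests are answered correctly as well.

*Number of calls.* If some submitted point lies in $P^{\rm emb}$, the run is settled. Otherwise, while a request is pending, each call either answers it or returns a member of $F$. In a run, no inequality can be returned twice. Thus the request is answered within $|F|+1$ calls. By Theorem 5, the run is settled after at most

$$T=q^D\big(2N(d+1)q^D+1\big)\le2N(d+2)^{2D+1}\tag{9}$$

calls. Here $I=\lceil\log_2N\rceil$, and $2^{J-1}\le18N^3\lceil\log_2\rho_0\rceil$, where

$$\log_2\rho_0=N\log_2(ad)+I\log_2N.$$

As $2\le d\le N$, we have $D=O(\log N+\log\log4a)$, and (9) gives the general bound. The bound for network flow representable disjunctions follows from (3).

*Running time.* Consider any moment of call $t$. Each submitted point answers at most one request, and a completed node of height $h$ has used $q^h$ answers. So every completed node has height at most $H=\lfloor\log_qt\rfloor$. An active node of height greater than $H+1$ has no completed child, and passes its list on without enlarging it. Consequently, every list has at most $q^{H+1}\le qt$ members.

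Let $\eta_0$ bound the magnitudes of the submitted points. By Proposition 2, the outputs of nodes of height $h$ have magnitude at most $\eta_h$, where $\eta_{h+1}=(q\eta_h)^q$. Since $q^2\eta_{h+1}\le(q^2\eta_h)^q$, we get

$$\log(q^2\eta_h)\le q^h\log(q^2\eta_0)\le t\log(q^2\eta_0)\qquad(h\le H).$$

Thus all constructed points have polynomial encoding length.

Every nonempty region is a polytope $C(S,\rho_0)$ with at most $J$ further inequalities $w^\top Mz\ge0$, where each $z$ is a constructed point. Hence the regions, their probes and the members of $F$ also have polynomial encoding length. A call completes at most $D+1$ nodes and opens at most $D+1$ nodes, apart from the initial descent in the first call. The work at each node is polynomial, by Propositions 2–4 and the descriptions in Sect. 4. □

The weights that express a point of $P^{\rm emb}$ as a convex combination of $z^1,\ldots,z^t$ can be recovered by one more linear program. In the setting of Proposition 1 they yield an optimal solution of (4), even when the relaxations have several optima.

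### 5.4 Two variants

**Proof of Theorem 3** *Part 1.* Let $\sigma\ge2$ be the encoding length of (1) plus that of the longest point received so far. There is a constant $c$ such that call $t$ of Algorithm 4 takes at most $(t\sigma)^c$ steps.

The new separator answers each point by Proposition 3, and runs Algorithm 4 in the background. If Algorithm 4 is idle at the start of a call, it is handed the current point. In every call it is advanced by $\sigma^c$ steps. When it produces an inequality, that inequality is returned as the additional one.

The points handed over form a run for Algorithm 4, and the $t$th of them is processed within $t^c$ calls. So $T$ points are handed over within $T^{c+1}$ calls, with $T$ as in (9), and by then the run is settled.

*Part 2.* Take $k=\lceil d^{\gamma/2}\rceil$. By (3) and (8), $D=O(1/\gamma)$. By Theorem 5 there are $d^{O(1/\gamma)}$ requests, and each set $F$ has at most $2^{O(\gamma^{-1}k\log d)}$ members. We answer a request by the reweighting method of Clarkson (1995). If $F$ is empty, the next point is an answer. Otherwise, give weight 1 to each member of $F$, and repeat the following trial.

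Draw a sample as in Theorem 4, with probabilities proportional to the weights. As long as the submitted points violate the sample, return a violated member of it. When a point satisfies the sample, answer that call by Proposition 3 and end the trial. The trial is *successful* if this point violates at most a $1/(2d+2)$ fraction of the total weight. In that case, record the point and double the weights of the inequalities it violates.

A trial takes $O(d^2\log d)$ calls. The property in Theorem 4 concerns all points at once, so each trial succeeds with conditional probability at least $1/2$, however the points are chosen.

Stop after $R=\lfloor6(d+1)\ln|F|\rfloor+1$ successful trials. Since $\ln2-\frac12>\frac16$, the total weight is then at most

$$|F|\,e^{R/(2d+2)}<2^{R/(d+1)}.$$

Hence each member of $F$ is violated by fewer than $R/(d+1)$ recorded points. So any $d+1$ members of $F$ are satisfied by a common recorded point. By Helly's theorem, the convex hull of the recorded points contains a point that satisfies all of $F$. We find it by linear programming, and use it to answer the request.

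The expected total number of calls is at most $q^D\cdot O(Rd^2\log d)=d^{O(1/\gamma)}$, with $R$ taken at its largest value. For fixed $\gamma$, the lists and the linear programs of Proposition 2 have $2^{O(d^\gamma)}$ entries, and the recursion has constant depth. Encoding lengths grow polynomially at each level. This gives the stated running time. □

## 6 Final remarks

We have strengthened polynomial-time facet separation by a guarantee for the whole cutting-plane loop. On the disjunction of Sect. 3, separation by minimum cuts can take $2^{n-1}$ calls, whereas Algorithm 4 settles every run in $n^{O(\log n)}$ calls. Since only (3) was used, the bounds for the network case also hold for laminar disjunctions with lower bounds.

A model with several disjunctive constraints, such as the test problem of Dobrovoczki and Kis (2024), can be handled by one separator for the product of their embeddings. Propositions 3 and 6 hold for the product with the same proofs, and every facet of the product comes from a facet of one factor. Theorems 2 and 3 therefore apply with $d$ and $N$ summed over the disjunctions.

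These are worst-case results with large exponents, and we have not tested the algorithms computationally. The bound of Theorem 2 is quasi-polynomial, so for models with short data, bounds that depend on the encoding length can be smaller. We do not know whether polynomial time per call can be combined with a number of calls polynomial in $n+m$ alone in the network case. Nor do we know whether the dependence on $a$ can be removed for general polytopes.

## Appendix A Proofs of statements in Sect. 2

**Proof of Proposition 1** Take convex weights that combine $z^1,\ldots,z^t$ into a point $\bar z\in P^{\rm emb}$, and apply them to the iterates. The resulting point $(\bar z,\bar\xi)$ is feasible for (4). The optimal values of the relaxations do not decrease, so convexity gives $f(\bar z,\bar\xi)\le f(z^t,\xi^t)$. The right-hand side is a lower bound for (4). Hence equality holds, and $(\bar z,\bar\xi)$ solves (4). It also solves relaxation $t$, which proves the last statement. □

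**Proof of Proposition 2** Consider the convex hulls obtained by omitting $k-1$ of the $q$ points. Any $d+1$ of these hulls together omit at most $q-1$ points, so they intersect. By Helly's theorem, all of them have a common point $z$, and finding it is a linear program of the stated size. If a linear function is positive at fewer than $k$ of the points, it is nonpositive on one of these hulls, and hence at $z$.

For $k=2$ we take a Radon point. Let $\tilde z_i\in\mathbb Z^{d+1}$ be positive multiples of $(z_i,1)$ with entries of absolute value at most $\eta$. Gaussian elimination and Cramer's rule give a nonzero integer vector $\mu$ with $\sum_i\mu_i\tilde z_i=0$ and $|\mu_i|\le(q-1)!\,\eta^{q-1}$. The last coordinate shows that $\mu$ has entries of both signs. The vector

$$\sum_{\mu_i>0}\mu_i\tilde z_i=\sum_{\mu_i<0}|\mu_i|\tilde z_i$$

is a positive multiple of $(z,1)$, where $z$ lies in the convex hulls of two disjoint groups of the points. So $z$ is deep, and its magnitude is at most $q!\,\eta^q\le(q\eta)^q$. □

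**Proof of Proposition 3** We use the following results of Grötschel et al. (1988, Sects. 6.4 and 6.5). For rational polytopes with a known polynomial bound on the encoding length of their vertices, linear optimization and separation are polynomially equivalent. If either is polynomially solvable, then in polynomial time one can find affinely independent vertices that span the affine hull. One can also write any given rational point of the polytope as a convex combination of affinely independent vertices.

By (2), we can optimize over $P^{\rm emb}$ in polynomial time. Take affinely independent vertices spanning its affine hull, and choose coordinates $\zeta$ on that hull with their barycenter as the origin. The polar $P^\circ$ of $P^{\rm emb}$ is then a polytope, and its vertices $c$ correspond to the facet inducing inequalities $c^\top\zeta\le1$. These vertices have polynomial encoding length, and separation over $P^\circ$ reduces to optimization over $P^{\rm emb}$.

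Let $c^\top\zeta\le c_0$ be valid. If $c=0$, it holds on the whole affine hull. Otherwise $c_0>0$ and $c/c_0\in P^\circ$. Writing $c/c_0$ as a convex combination of at most $d+1$ vertices of $P^\circ$ gives the required facets.

For the second statement, solve (2) for the given $z$. If it is infeasible, a Farkas certificate gives a valid inequality violated by $z$. One of the facet inducing inequalities that imply it is violated too. □

**Proof of Proposition 4** Put $r=2N/\delta=36N^3$. Let $G$ consist of the numbers $2^i(1+j/r)$ with integers $0\le i\le\log_2\rho$ and $0\le j<r$. For each $g\in G$, compute a rational $c_g\in[\ln g,\ln g+1/r]$, and define

$$\psi(u)=\min_{g\in G}\,(c_g+u/g-1).$$

Concavity of the logarithm gives $\psi(u)\ge\ln u$. For $u\in[1,\rho]$ there is $g\in G$ with $g\le u\le g(1+1/r)$, so $\psi(u)\le\ln u+2/r$. Maximizing $\sum_{e\in S}\psi(w_e)$ over $K$ is a linear program of polynomial size. At its optimal solution, $\sum_{e\in S}\ln w_e$ is within $2N/r=\delta$ of the maximum. □

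## References

Balas, E. (1985). Disjunctive programming and a hierarchy of relaxations for discrete optimization problems. *SIAM Journal on Algebraic and Discrete Methods, 6*(3), 466–486.

Ben-Ameur, W., & Neto, J. (2006). A constraint generation algorithm for large scale linear programs using multiple-points separation. *Mathematical Programming, 107*, 517–537.

Chandrasekaran, K., Végh, L. A., & Vempala, S. S. (2016). The cutting plane method is polynomial for perfect matchings. *Mathematics of Operations Research, 41*(1), 23–48.

Chubanov, S. (2012). A strongly polynomial algorithm for linear systems having a binary solution. *Mathematical Programming, 134*, 533–570.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM, 42*(2), 488–499.

Clarkson, K. L., Eppstein, D., Miller, G. L., Sturtivant, C., & Teng, S.-H. (1996). Approximating center points with iterative Radon points. *International Journal of Computational Geometry & Applications, 6*(3), 357–377.

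Conforti, M., & Wolsey, L. A. (2019). "Facet" separation with one linear program. *Mathematical Programming, 178*, 361–380.

da Fonseca, G. D., & Dutta, K. (2026). Centerpoints with few Radon points. arXiv:2611.32911.

Dadush, D., Hojny, C., Huiberts, S., & Weltge, S. (2020). A simple method for convex optimization in the oracle model. arXiv:2011.08557.

Dadush, D., Végh, L. A., & Zambelli, G. (2026). On finding exact solutions of linear programs in the oracle model. arXiv:2606.11820.

Dikin, I. I. (1967). Iterative solution of problems of linear and quadratic programming. *Soviet Mathematics Doklady, 8*, 674–675.

Dobrovoczki, P., & Kis, T. (2024). Facet separation for disjunctive constraints with network flow representation. *Annals of Operations Research, 341*, 825–857.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric algorithms and combinatorial optimization*. Springer.

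Haussler, D., & Welzl, E. (1987). ε-nets and simplex range queries. *Discrete & Computational Geometry, 2*, 127–151.

Kane, D. M., Livni, R., Moran, S., & Yehudayoff, A. (2017). On communication complexity of classification problems. arXiv:1711.05893.

Kis, T., & Horváth, M. (2022). Ideal, non-extended formulations for disjunctive constraints admitting a network representation. *Mathematical Programming, 194*, 831–869.

Laurent, M., & Sassano, A. (1992). A characterization of knapsacks with the max-flow–min-cut property. *Operations Research Letters, 11*(2), 105–110.

Li, Y., Tang, J., & Fang, C. (2026). Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390.

Maass, W., & Turán, G. (1994). How fast can a threshold gate learn? In *Computational learning theory and natural learning systems* (Vol. 1, pp. 381–414). MIT Press.

Nesterov, Y. (2004). *Introductory lectures on convex optimization*. Kluwer.

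Qu, Y., & Lee, J. (2026). More on disjunctive convex hulls of generalized cross polytopes. arXiv:2610.05560.

Vielma, J. P. (2018). Embedding formulations and complexity for unions of polyhedra. *Management Science, 64*(10), 4721–4734.
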